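# Soft-margin capacity of arbitrary object manifolds, and the optimal bound on its gain over max-margin capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft-margin classifier with one slack variable per object manifold collapses to zero weights above a critical load. Cohen and Sompolinsky found this transition by a replica calculation for spheres, and treated other shapes approximately. We prove an exact formula for the critical load of arbitrary manifolds. It holds at finite size, for unequal shapes of any dimension, and for arbitrary centers and labels. We then prove that for every shape the soft and max-margin capacities satisfy

$$\alpha_0\big(\alpha_{\rm soft}^{-1/2}\big)\le\alpha_{\rm hard}<\alpha_{\rm soft},$$

where $\alpha_0(\kappa)$ is Gardner's capacity at margin $\kappa$. The first inequality is optimal at every value of the capacity, and small high-dimensional balls are extremal. In particular, slack variables save less than one neuron per manifold. Finally, we prove the mean-field theory below capacity for every shape, and obtain the weights' norm and the classification error at the transition in closed form.

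## I. Introduction

*Soft-margin classification of manifolds.* The responses of $N$ neurons to the appearances of one object form a manifold in $\mathbb R^N$. A linear readout separates $P$ randomly labeled manifolds without error only while the load $\alpha=P/N$ is below a capacity $\alpha_{\rm hard}$. Cohen and Sompolinsky [1] relaxed this requirement by giving each manifold a slack variable. Their replica theory predicts a second threshold $\alpha_{\rm soft}$, above which the optimal weights vanish. They computed it for spheres. They approximated other manifolds by spheres with an effective radius and dimension, and left correlated centers for future work.

*Previous works on manifold classification.* Gardner's theory for points [2] was extended to balls and general manifolds by Chung, Lee and Sompolinsky [3,4]. Correlations were treated in [5,6], and a cavity derivation appears in [7]. These works concern $\alpha_{\rm hard}$. We know of no earlier formula for $\alpha_{\rm soft}$ beyond spheres, no proof of the transition, and no optimal comparison of the two capacities. For finite data sets, the vanishing of SVM weights was characterized by Rifkin, Pontil and Verri [8].

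*Previous works on rigorous methods.* Amelunxen, Lotz, McCoy and Tropp [9] located the transition at which a random subspace meets a convex cone. Gordon's comparison theorem and its convex form [10–12] are the standard route to mean-field equations, and Montanari and Zhou [13] described Gaussian projections through a Wasserstein ball. Theorems 1 and 3 use these tools. As we shall see, the two capacities differ by the exchange of an expectation and a maximum. In compressed sensing, the cost of such an exchange has been bounded by a shape-dependent quantity [9, Theorem 4.3] or under a decomposability assumption [14].

*The present work.* Theorem 1 gives the soft capacity of arbitrary manifolds. Theorem 2 gives the optimal bound on the cost of the exchange, and hence on the gain from slack variables. Its proof combines the localization lemma [15] with a one-dimensional inequality, and is the main new argument. Theorem 3 establishes the mean-field theory and its critical behavior. All proofs are in the Appendix.

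## II. Results

### A. Methods for soft classification of manifolds

A *shape* is a compact convex set $K\subset\mathbb R^D$ containing the origin and at least one other point. Convexity is no restriction, since a linear readout sees only the convex hull. Manifold $\mu$ has label $y^\mu=\pm1$ and equals

$$M^\mu=\Big\{u_0^\mu+\sum_{l=1}^D S_lu_l^\mu:\ \vec S\in K\Big\}\subset\mathbb R^N .$$

The axes $u_l^\mu$, $l\ge1$, are independent $\mathcal N(0,I/N)$ vectors. In the *standard model* of [1], all manifolds have the same shape, the centers $u_0^\mu$ are also independent $\mathcal N(0,I/N)$ vectors, and the labels are random.

Put

$$\mathcal M=\{1\}\times K,\qquad g(V)=\min_{S\in\mathcal M}V\cdot S,\qquad V^\mu=y^\mu(w\cdot u_l^\mu)_{l=0}^D .$$

Then $g(V^\mu)$ is the minimal field on manifold $\mu$. The function $g$ is concave, Lipschitz and positively homogeneous, and $g(V+se_0)=g(V)+s$. The manifold-slack classifier $w^*$ minimizes

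$$L(w)=\frac{|w|^2}{N}+\frac cN\sum_{\mu=1}^P\ell\big(g(V^\mu)\big),\qquad c>0. \tag{1}$$

The loss in [1] is $\ell(h)=(1-h)_+^2$.

We write $|\cdot|$ for the Euclidean norm and $\|X\|^2=\mathbb E|X|^2$. The variables $T=(t_0,\vec t)\in\mathbb R^{D+1}$ and $\xi\in\mathbb R$ are standard Gaussian, and $H(z)=\mathbb P(\xi>z)$. Gardner's capacity is $\alpha_0(\kappa)=1/B(\kappa)$, where $B(\kappa)=\mathbb E(\xi+\kappa)_+^2$.

### B. Soft capacity of general manifolds

For $x\ge0$ define

$$\psi_K(x)=D-\mathbb E\,{\rm dist}^2(\vec t,xK)=\mathbb E\max_{\vec S\in K}\big(2x\,\vec t\cdot\vec S-x^2|\vec S|^2\big).$$

This function is concave and at most $D$. It vanishes at $0$ and has positive slope there. Hence the maximum in

$$\frac1{\alpha_{\rm soft}(K)}=\kappa_*^2:=\max_{x\ge0}\big\{\psi_K(x)-x^2\big\} \tag{2}$$

is attained at a unique $x_*>0$.

**Theorem 1.** *Let manifold $\mu$ have any shape $K^\mu$ of any dimension. Fix arbitrary centers and labels with $\beta=|\sum_\mu y^\mu u_0^\mu|>0$. Let $\ell$ be convex, nonincreasing, and differentiable at $0$ with $\ell'(0)<0$. Put*

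$$N_c=\max_{x\ge0}\Big\{\sum_\mu\psi_{K^\mu}(x)-\beta^2x^2\Big\},\qquad p_\lambda=C_0\exp\Big(-\frac{\lambda^2}{8(N_c+1+\lambda)}\Big),$$

*where $C_0$ is an absolute constant. Then for all $c,\lambda>0$,*

$$N\ge N_c+1+\lambda\ \Rightarrow\ \mathbb P(w^*=0)\le p_\lambda,\qquad N\le N_c-\lambda\ \Rightarrow\ \mathbb P(w^*\ne0)\le p_\lambda .$$

*Phase transition.* For identical shapes, $N_c=P/\alpha_{\rm soft}(K/\Gamma)$ with $\Gamma=\beta/\sqrt P$, and $N_c/P$ is continuous in $\Gamma$. In the standard model $\Gamma\to1$, so the transition occurs at the load (2). It depends neither on $c$ nor on the loss.

*Correlated centers.* The centers enter only through $\beta$. For unit centers and random labels, $\Gamma^2$ has mean $1$ and variance $2P^{-2}\sum_{\mu\ne\nu}(u_0^\mu\cdot u_0^\nu)^2$. The soft capacity is therefore unchanged whenever the mean squared overlap of the centers tends to zero.

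*Spheres.* For a ball of radius $R$, put $t=|\vec t|$. Equation (2) becomes

$$x_*=R\,\mathbb E(t-x_*R)_+,\qquad \alpha_{\rm soft}^{-1}=\mathbb E[t^2;\,t<x_*R]+x_*R\,\mathbb E[t;\,t\ge x_*R].$$

This is the replica prediction of [1].

*Radius and dimension.* Let $\Lambda(T)$ be the projection of $-T$ onto $x_*\mathcal M$. Write

$$\Lambda=x_*(1,\tilde S),\qquad Y_*=T+\Lambda=(t_0+x_*,\vec Y_*).$$

We call $\tilde S\in K$ the critical anchor point. Define $R_*^2=\mathbb E|\tilde S|^2$ and $D_*=(\mathbb E\,\vec t\cdot\tilde S)^2/R_*^2$. The identities $\mathbb E\,Y_*\cdot\Lambda=0$ and $\|\Lambda\|=\kappa_*$ of Lemma 1 give

$$x_*=\frac{R_*\sqrt{D_*}}{1+R_*^2},\qquad \alpha_{\rm soft}=\frac{1+R_*^2}{R_*^2D_*}. \tag{3}$$

With these definitions of radius and dimension, the large-$D$ approximation of [1] is exact for every shape.

### C. Comparison with max-margin classification

Let $A=\{V:g(V)\ge0\}$. The max-margin capacity [4] is given by

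$$\frac1{\alpha_{\rm hard}}=\mathbb E\,{\rm dist}^2(T,A)=\mathbb E\max_{x\ge0}\max_{S\in\mathcal M}\big(2xT\cdot S-x^2|S|^2\big). \tag{4}$$

This is the statistical dimension of ${\rm cone}(\mathcal M)$. Applying [9] to the product of $P$ such cones shows that (4) gives the true separability threshold of the standard model. Equation (2) is the same expression with $\max_x$ taken outside the expectation.

**Theorem 2.** *For every shape, in every dimension,*

$$\frac1{\alpha_{\rm soft}}<\frac1{\alpha_{\rm hard}}\le B\big(\alpha_{\rm soft}^{-1/2}\big)<\frac1{\alpha_{\rm soft}}+1 . \tag{5}$$

*The middle inequality is optimal at every capacity: for each $\kappa>0$, balls of radius $\kappa/\sqrt D$ have $\alpha_{\rm soft}\to\kappa^{-2}$ and $\alpha_{\rm hard}\to\alpha_0(\kappa)$ as $D\to\infty$. Over all shapes, $1/\alpha_{\rm hard}-1/\alpha_{\rm soft}$ has infimum $0$ and supremum $1$.*

Equivalently, if a shape has the max-margin capacity of points with margin $\kappa$, then its soft capacity is at most $\kappa^{-2}$, and no smaller bound holds.

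### D. Mean-field theory for general manifolds

Take $\ell(h)=(1-h)_+^2$. For $q,k>0$ define

$$V_{q,k}(T)=\arg\min_V\Big\{|V-\sqrt q\,T|^2+ck\,(1-g(V))_+^2\Big\},\qquad W=\frac{V_{q,k}}{\sqrt q}-T .$$

The self-consistent equations are

$$\alpha\,\mathbb E|W|^2=1,\qquad 1-k=-\alpha\,\mathbb E\,T\cdot W. \tag{6}$$

They are the stationarity conditions of the replica expression in [1].

**Theorem 3.** *Fix a shape $K$ and $c>0$.*

*(a) Equations (6) have a solution with $q,k>0$ if and only if $\alpha<\alpha_{\rm soft}$. The solution is unique.*

*(b) In the standard model with $P/N\to\alpha<\alpha_{\rm soft}$, we have $|w^*|^2/N\to q$, and the empirical law of $V^1,\dots,V^P$ converges to the law of $V_{q,k}(T)$ in quadratic Wasserstein distance. Both limits hold in probability.*

*(c) The solution satisfies $\|V_{q,k}/\sqrt q-Y_*\|^2\le1/\alpha-1/\alpha_{\rm soft}$. As $\alpha\uparrow\alpha_{\rm soft}$,*

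$$k\sim\frac{1-\alpha/\alpha_{\rm soft}}{2\,\big(1+c\,\alpha_{\rm soft}\,\mathbb E\,g(Y_*)^2\big)},\qquad \sqrt q\sim\frac{ck}{x_*}. \tag{7}$$

*Classification errors.* Draw a test point $\vec S$ from any probability measure on $K$, and add noise $\mathcal N(0,\sigma^2I/N)$ with $\sigma>0$. By (b), the error converges to $\mathbb E\,H\big((1,\vec S)\cdot V_{q,k}/(\sigma\sqrt q)\big)$. By (c) and the independence of $t_0$ and $\vec Y_*$, this tends at capacity to

$$\varepsilon_*=\mathbb E\,H\Big(\frac{x_*+\vec S\cdot\vec Y_*}{\sqrt{1+\sigma^2}}\Big),$$

for every $c$. At the manifold center it equals $H(x_*/\sqrt{1+\sigma^2})$. By (3), this is the expression that [1] obtained as a large-$D$ approximation to the error on spheres.

## III. Discussion

*The origin of the transition.* The weights vanish exactly when the Minkowski sum $\sum_\mu y^\mu M^\mu$ contains the origin. This explains why $c$ plays no role. It also explains why [1] saw no transition with one slack per sample: the sum is then a single vector.

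*The value of a slack variable.* Error-free classification needs about $P/\alpha_{\rm hard}$ neurons, and a nonzero soft classifier needs about $P/\alpha_{\rm soft}$. By Theorem 2 the difference is less than $P$. A large ratio of the two capacities is possible only when $\alpha_{\rm hard}$ is not small, since $\alpha_{\rm soft}<\alpha_{\rm hard}/(1-\alpha_{\rm hard})$ whenever $\alpha_{\rm hard}<1$.

*Future work.* The axes here are Gaussian and the readout has no bias. Theorem 3 also assumes Gaussian centers and fixed $D$. We have determined the largest possible $\alpha_{\rm soft}$ for each $\alpha_{\rm hard}$, but not the smallest.

## Appendix: Detailed derivations

### 1. The critical anchor points

**Lemma 1.** *We have $\mathbb E\,Y_*\cdot\Lambda=0$, $\mathbb E\,g(Y_*)=0$ and $\|\Lambda\|=\kappa_*$. For every square-integrable $W(T)$,*

$$x_*\,\mathbb E\,g(T+W)\le\mathbb E\,\Lambda\cdot W-\kappa_*^2. \tag{8}$$

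*Proof.* Since $T$ is symmetric and $\mathbb Et_0=0$,

$$\psi_K(x)-x^2=\mathbb E\max_{S\in\mathcal M}\big(-2xT\cdot S-x^2|S|^2\big).$$

For $x>0$ the maximizer is unique, and $xS$ is the projection of $-T$ onto $x\mathcal M$. Differentiating at $x_*$ gives $\mathbb E\,Y_*\cdot\Lambda=0$. Hence $\mathbb E\,T\cdot\Lambda=-\|\Lambda\|^2$ and $\kappa_*^2=\|\Lambda\|^2$.

The projection inequality reads $Y_*\cdot(x_*S-\Lambda)\ge0$ for all $S\in\mathcal M$. So $x_*g(Y_*)=Y_*\cdot\Lambda$, which has mean zero. Finally, $x_*g(T+W)\le(T+W)\cdot\Lambda$, and taking expectations gives (8). ∎

### 2. A one-dimensional inequality

In this subsection $v$ is uniform on $[0,1]$, and $\bar f(v)=v^{-1}\int_0^vf$.

**Lemma 2.** *Let $Z(v)$ be the decreasing quantile function of a bounded, mean-zero random variable with a log-concave density. Let $W:[0,1]\to\mathbb R^n$ be continuous, with $\kappa=\|W\|>0$. Let $o\in\mathbb R^n$ and let $e$ be a unit vector. If a closed convex set $A$ contains $o+\bar Z(v)e+\bar W(v)$ for all $v\in(0,1]$, then*

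$$\mathbb E\,{\rm dist}^2(o+Ze,A)\le\mathbb E(\kappa-Z)_+^2 .$$

*Proof.* Put $\lambda=\mathbb E(Z-\kappa)_+/\kappa$.

*Step 1.* We claim that every convex $G\ge0$ on $[0,\infty)$ with $G(0)=0$ satisfies

$$\mathbb E\,G\big((Z-\kappa)_+\big)\le\tfrac12\sqrt\lambda\;\mathbb E\,G(\bar Z). \tag{9}$$

Such a $G$ is a nonnegative mixture of the functions $(z-s)_+$ with $s\ge0$, so it suffices to treat one of these.

By log-concavity, $z\mapsto-\log\mathbb P(Z>z)$ is convex and increasing. Its inverse $y\mapsto Z(e^{-y})$ is therefore concave and increasing. So is

$$\varphi(y)=\bar Z(e^{-y})=\int_0^\infty Z(e^{-y-\tau})e^{-\tau}d\tau,$$

and $\varphi(0)=0$.

We may assume $e^{-y}:=\mathbb P(Z>s+\kappa)>0$. Then $j:=\varphi(y)-s>\kappa$, and

$$\mathbb E(Z-\kappa-s)_+=e^{-y}(j-\kappa).$$

Choose $d\in(0,y]$ with $\varphi(y-d)=s$. Concavity and monotonicity give $\varphi(y-d+\tau)-s\ge j\min(\tau/d,1)$ for $\tau\ge0$. Therefore

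$$\mathbb E(\bar Z-s)_+\ge e^{-(y-d)}\,j\,\frac{1-e^{-d}}{d}\ge e^{-y+d/2}j .$$

Concavity also gives $\varphi(d)\ge\varphi(y)-\varphi(y-d)=j$, so

$$\kappa\lambda\ge\int_0^{e^{-d}}(Z-\kappa)\,dv\ge e^{-d}(j-\kappa).$$

Combining the last three displays,

$$\frac{\mathbb E(Z-\kappa-s)_+}{\mathbb E(\bar Z-s)_+}\le e^{-d/2}\,\frac{j-\kappa}{j}\le\sqrt\lambda\;\frac{\sqrt{\kappa(j-\kappa)}}{j}\le\frac{\sqrt\lambda}2 .$$

This proves (9).

*Step 2.* Put $\omega=W-\kappa e$, $m=\mathbb E\omega$ and $b^2=\|\omega\|^2-|m|^2$. We claim the following variant of Hardy's inequality:

$$\mathbb E\big(|\bar\omega|^2-|m|^2\big)_+\le4b\,\|\omega\|. \tag{10}$$

We have $v\bar\omega'=\omega-\bar\omega$, and so $(v|\bar\omega|^2)'=2\bar\omega\cdot\omega-|\bar\omega|^2$. Integrating over $[0,1]$ gives $\|\omega-\bar\omega\|=b$. In particular $\|\bar\omega\|\le2\|\omega\|$.

The function $Q=(|\bar\omega|^2-|m|^2)_+$ is bounded, locally Lipschitz on $(0,1]$, and zero at $v=1$. Hence

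$$\int_0^1Q=-\int_0^1vQ'\le2\int_0^1|\bar\omega|\,|\omega-\bar\omega|\le4b\|\omega\|.$$

*Step 3.* Let $F(z)={\rm dist}^2(o+ze,A)$, a convex function. The hypothesis gives $F(\bar Z+\kappa)\le|\bar\omega|^2$. At $v=1$ it also gives $F(z)\le|(\kappa-z)e+m|^2$ for all $z$.

Put $G(s)=(F(s+\kappa)-|m|^2)_+$ for $s\ge0$. Then $G$ is convex, $G(0)=0$, and $G(\bar Z)\le Q$. For all $z$,

$$F(z)\le(\kappa-z)_+^2+2(\kappa-z)_+\,e\cdot m+|m|^2+G\big((z-\kappa)_+\big).$$

Since $\|W\|=\kappa$, we have $2\kappa\,e\cdot m=-\|\omega\|^2$. Also $\mathbb E(\kappa-Z)_+=\kappa(1+\lambda)$. Taking expectations and using (9) and (10),

$$\mathbb EF(Z)-\mathbb E(\kappa-Z)_+^2\le-(1+\lambda)\|\omega\|^2+|m|^2+2\sqrt\lambda\,b\|\omega\|=-\big(b-\sqrt\lambda\,\|\omega\|\big)^2\le0 .\qquad∎$$

### 3. Proof of Theorem 2

We use two published results.

* **Localization lemma** [15]. Let $f_1,f_2$ be continuous integrable functions on $\mathbb R^n$ with positive integrals. Then there are points $a,b$ and an affine function $l:[0,1]\to[0,\infty)$ such that $\int_0^1l(s)^{n-1}f_i((1-s)a+sb)\,ds>0$ for $i=1,2$.
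* **Hargé's inequality** [16]. If $Z$ has density $e^{-z^2/2}$ times a log-concave function, then $\mathbb E\chi(Z-\mathbb EZ)\le\mathbb E\chi(\xi)$ for every convex $\chi$.

The reduction below to segments with one-signed partial integrals follows an idea that also appears in [17].

*The middle inequality.* Fix $\epsilon>0$ and put $W=\Lambda+\epsilon e_0$. This function of $T$ is bounded, continuous and nowhere zero. By Lemma 1, $u(T):=g(T+W(T))$ has mean $\epsilon>0$. We show that

$$\mathbb E\,{\rm dist}^2(T,A)\le B(\|W\|). \tag{11}$$

Letting $\epsilon\to0$ then gives the middle inequality of (5).

The function $m\mapsto B(\sqrt m)$ is concave, because its derivative $\mathbb E(1+\xi/\sqrt m)_+$ is decreasing. Let $\Xi$ be its tangent line at $m=\|W\|^2$. Then $\Xi(m)\ge B(\sqrt m)\ge m$ for all $m\ge0$. Put

$$f(T)={\rm dist}^2(T,A)-\Xi\big(|W(T)|^2\big).$$

Wherever $u\ge0$ we have $T+W\in A$, and hence $f\le0$.

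Suppose (11) fails, so that $\mathbb Ef>0$. Apply the localization lemma to $f$ and $u$, each multiplied by the Gaussian density. We obtain a measure $\nu$ on a segment with $\int f\,d\nu>0$ and $\int u\,d\nu>0$. The segment is not a point, since $f$ and $u$ are nowhere both positive. In arclength, the density of $\nu$ is a unit-variance Gaussian density times a log-concave function.

Parametrize the segment by $z\in[0,z_1]$ and put $U(z)=\int_0^zu\,d\nu$. On $\{U=0\}$ we have $u=0$ almost everywhere, so $f\le0$ almost everywhere there. The set $\{U\ne0\}$ is a countable union of intervals $I$, of two kinds.

* If $U>0$ on $I$, then $U$ vanishes at the left end of $I$. So $u$ has nonnegative integral over every initial part of $I$.
* If $U<0$ on $I$, then $U$ vanishes at the right end of $I$, because $U(z_1)>0$. So $u$ has nonnegative integral over every final part of $I$.

Condition $\nu$ on $I$, and write the random point as $o+Ze$ with $\mathbb E_IZ=0$. Choose the sign of $e$ so that the parts just described are the sets $\{Z\ge z\}$. In the notation of Lemma 2, concavity of $g$ gives

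$$g(o+\bar Ze+\bar W)\ge\bar u\ge0 .$$

Lemma 2 therefore applies, with $\kappa_I^2=\mathbb E_I|W|^2$. Together with Hargé's inequality it yields

$$\mathbb E_I\,{\rm dist}^2(o+Ze,A)\le\mathbb E_I(\kappa_I-Z)_+^2\le B(\kappa_I)\le\Xi(\kappa_I^2)=\mathbb E_I\,\Xi(|W|^2).$$

Thus $\int_If\,d\nu\le0$ for every $I$. Summing gives $\int f\,d\nu\le0$, a contradiction. This proves (11).

*The outer inequalities.* Clearly $B(\kappa)<\mathbb E(\xi+\kappa)^2=\kappa^2+1$. Comparing (2) with (4) gives $1/\alpha_{\rm soft}\le1/\alpha_{\rm hard}$. Equality would force the projection of $T$ onto ${\rm cone}(\mathcal M)$ to have zeroth coordinate $x_*$ almost surely. By continuity this would hold at $T=0$, where it is false.

*Balls.* Let $R=\kappa/\sqrt D$. Then $\psi_K(x)\le2xR\,\mathbb E|\vec t|\le2x\kappa$, so $\kappa_*\le\kappa$. Taking $\vec S=R\vec t/|\vec t|$ in (4) gives

$$\frac1{\alpha_{\rm hard}}\ge\frac{\mathbb E(t_0+R|\vec t|)_+^2}{1+R^2}\longrightarrow B(\kappa).$$

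Since $1/\alpha_{\rm hard}\le B(\kappa_*)\le B(\kappa)$ and $B$ is strictly increasing, both claimed limits follow. As $B(\kappa)-\kappa^2\to1$ for $\kappa\to\infty$, the supremum of the gap is $1$.

*Cubes.* Fix $a>0$ and put

$$p=\mathbb P(|\xi|>a),\qquad \gamma=\mathbb E(|\xi|-a)_+/a,\qquad s^2={\rm Var}\,(|\xi|-a)_+ .$$

Take $K=[-R,R]^D$ with $R=(\gamma D)^{-1/2}$. With $z=xR$, the squared distance from $T$ to $x\mathcal M$ is

$$F(z)=\big(t_0-z\sqrt{\gamma D}\big)^2+\sum_{l=1}^D(|t_l|-z)_+^2 .$$

Here $\mathbb EF'(a)=0$, so the gap equals $\mathbb E[F(a)-\min_{z\ge0}F]$. The variable $F'(a)/\sqrt D$ has variance $4(\gamma+s^2)$ and bounded fourth moment.

Since $F''\ge2\gamma D$, the minimizer tends to $a$ in probability, and $F(a)-\min F\le F'(a)^2/(4\gamma D)$ is uniformly integrable. By the Glivenko–Cantelli theorem, $F''/D\to2(\gamma+p)$ uniformly on shrinking neighborhoods of $a$. Hence

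$$F(a)-\min F=\frac{F'(a)^2}{4D(\gamma+p)}+o_{\mathbb P}(1),$$

and the gap tends to $(\gamma+s^2)/(\gamma+p)$ as $D\to\infty$.

The bound $\mathbb P(|\xi|>a+z)\le pe^{-az}$ gives $\gamma\le p/a^2$ and $s^2\le2p/a^2$. The limit is thus at most $3/a^2$, and the infimum of the gap is $0$. ∎

### 4. Proof of Theorem 1

We use [9, Theorem 7.1]. Let $C$ be a pointed closed convex cone with statistical dimension $\delta$, and let $G$ have $N$ rows of independent identically distributed centered Gaussian entries. Put $p=4\exp(-\lambda^2/(8(\delta+\lambda)))$. Then $\mathbb P(\ker G\cap C\ne\{0\})$ is at most $p$ if $N\ge\delta+\lambda$, and at least $1-p$ if $N\le\delta-\lambda$.

The objective (1) is strongly convex. Its derivative at $0$ in the direction $w$ is

$$\frac cN\,\ell'(0)\sum_\mu\min_{z\in M^\mu}y^\mu w\cdot z .$$

So $w^*\ne0$ exactly when some $w$ is strictly positive on the compact convex set $\sum_\mu y^\mu M^\mu$. Let $b=\sum_\mu y^\mu u_0^\mu$, let $U$ have columns $y^\mu u_l^\mu$ for $l\ge1$, and let $\mathcal K=\prod_\mu K^\mu$. By separation,

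$$w^*=0\iff-b\in U\mathcal K .$$

By rotation invariance, the probability of this event is a function $\pi(\beta)$ of $\beta=|b|$. It is nonincreasing, because $U\mathcal K$ is convex and contains $0$.

Now replace $b$ by $\beta\zeta$, where $\zeta\sim\mathcal N(0,I/N)$ is independent of $U$. Then

$$\bar\pi:=\mathbb E\,\pi(\beta|\zeta|)=\mathbb P\big(\ker[\zeta,U]\cap C\ne\{0\}\big),\qquad C={\rm cone}\big(\{1\}\times\mathcal K/\beta\big).$$

The function $\psi$ is additive over products, and $\psi_{\mathcal K/\beta}(x)=\psi_{\mathcal K}(x/\beta)$. Hence $1/\alpha_{\rm soft}(\mathcal K/\beta)=N_c$. Theorem 2, applied to the shape $\mathcal K/\beta$, shows that the statistical dimension of $C$ lies between $N_c$ and $N_c+1$.

Both $\mathbb P(|\zeta|\le1)$ and $\mathbb P(|\zeta|\ge1)$ are positive and tend to $1/2$, so they exceed an absolute constant $c_0>0$. Monotonicity of $\pi$ gives

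$$c_0\,\pi(\beta)\le\bar\pi,\qquad c_0\,(1-\pi(\beta))\le1-\bar\pi .$$

The theorem follows with $C_0=4/c_0$. ∎

### 5. Proof of Theorem 3

Put $\rho=\alpha^{-1/2}$ and $\mathcal E(V)=c(1-g(V))_+^2$. The function $\mathcal E$ is convex, and its square root is Lipschitz. Consider the convex problem

$$\text{minimize }\ J(r,\Delta)=r^2+\alpha\,\mathbb E\,\mathcal E(rT+\Delta)\quad\text{over }r\in\mathbb R,\ \Delta\in L^2,\ \|\Delta\|\le\rho r. \tag{12}$$

A minimizer $(r_*,\Delta_*)$ exists by coercivity and weak lower semicontinuity. Denote the minimum by $J_*$.

*Existence.* We have $J(0,0)=c\alpha$. For $r>0$ write $\Delta=rW$ and $Y=T+W$. Then

$$J=c\alpha-2c\alpha r\,\mathbb Eg(Y)+r^2+c\alpha r^2\,\mathbb E\big[g(Y)^2-(g(Y)-1/r)_+^2\big], \tag{13}$$

and the last term is nonnegative. If $\rho\le\kappa_*$, then (8) gives $\mathbb Eg(Y)\le0$, so $r_*=0$. If $\rho>\kappa_*$, take $W=\Lambda+\delta e_0$ with $\delta>0$ small, and then $r$ small. This gives $J<c\alpha$, so $r_*>0$.

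Assume $r_*>0$. The constraint is strictly feasible, so there is $\nu\ge0$ such that $(r_*,\Delta_*)$ minimizes $J+\nu(\|\Delta\|/\rho-r)$ without constraints. We have $\nu>0$, since $J(0,e_0)=0<J_*$. Hence $\|\Delta_*\|=\rho r_*$.

Put $k=2r_*/\nu$ and $V_*=r_*T+\Delta_*$. Stationarity in $\Delta$ and $r$, together with the active constraint, gives

$$-\tfrac2k\Delta_*\in\partial\mathcal E(V_*)\ \text{ a.s.},\qquad-\alpha\,\mathbb E\,\Delta_*\cdot T=r_*(1-k),\qquad\alpha\|\Delta_*\|^2=r_*^2. \tag{14}$$

These conditions say precisely that $V_*=V_{q,k}$ and that (6) holds, with $q=r_*^2$.

*Uniqueness.* Conversely, take any solution of (14) with $r_*,k>0$. For any $V=rT+\Delta$, the subgradient inequality gives

$$\mathcal E(V)\ge\mathcal E(V_*)-\tfrac2k\,\Delta_*\cdot\big((r-r_*)T+\Delta-\Delta_*\big).$$

Averaging and using (14),

$$J(r,\Delta)-J(r_*,\Delta_*)\ge(r-r_*)^2+\tfrac2k\big(rr_*-\alpha\,\mathbb E\,\Delta_*\cdot\Delta\big). \tag{15}$$

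For feasible pairs the right side is nonnegative by Cauchy–Schwarz, and it vanishes only at $(r_*,\Delta_*)$. So every solution gives the unique minimizer of (12), and (14) then determines $k$. This proves (a).

*Convergence.* Put $\theta=w/\sqrt N$. The stacked fields are $G\theta$, where $G$ is a $P(D+1)\times N$ standard Gaussian matrix. Let $\mathbf T=(T^\mu)$ and $h\in\mathbb R^N$ be independent standard Gaussian vectors, and let $\langle\cdot\rangle$ denote the average over $\mu$. For a compact set $\mathcal B$ of pairs $(\theta,\mathbf V)$ define

$$\Phi=\min_{\mathcal B}|G\theta-\mathbf V|,\qquad\phi=\min_{\mathcal B}\Big(\big||\theta|\mathbf T-\mathbf V\big|+h\cdot\theta\Big)_+ .$$

Write the first norm as a maximum over the unit ball. The convex Gaussian min–max theorem [11,12] then states that $\mathbb P(\Phi<a)\le2\mathbb P(\phi\le a)$, and that $\mathbb P(\Phi>a)\le2\mathbb P(\phi\ge a)$ if $\mathcal B$ is convex.

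Fix $\eta>0$. First let $\mathcal B$ be the convex set defined by

$$|\theta|\le r_*,\qquad\langle|V|^2\rangle\le\|V_*\|^2+1,\qquad\langle\mathcal E(V)\rangle\le\mathbb E\,\mathcal E(V_*)+\eta .$$

The pair $\theta=-r_*h/|h|$, $V^\mu=V_*(T^\mu)$ lies in $\mathcal B$ with probability tending to one. By the last identity in (14), it gives $\phi=o_{\mathbb P}(\sqrt N)$. Hence $\Phi=o_{\mathbb P}(\sqrt N)$. Since $\sqrt{\mathcal E}$ is Lipschitz and $\eta$ is arbitrary,

$$\min L\le J_*+o_{\mathbb P}(1). \tag{16}$$

Next, $|w^*|^2/N\le L(0)$ and $G$ has operator norm $O_{\mathbb P}(\sqrt N)$, with a deterministic constant. So there is $C_1$ such that the optimal fields satisfy $\langle|V|^2\rangle\le C_1$ with probability tending to one. Let $d_2(\mathbf V)$ be the Wasserstein distance between the empirical law of the $V^\mu$ and the law of $V_*$. Fix $\epsilon>0$, and now define $\mathcal B$ by

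$$|\theta|^2+\tfrac PN\langle\mathcal E(V)\rangle\le J_*+\eta,\qquad\langle|V|^2\rangle\le C_1,\qquad\big||\theta|-r_*\big|+d_2(\mathbf V)\ge\epsilon .$$

Suppose $\phi\le\eta\sqrt N$. For a minimizing pair put $r=|\theta|$ and $\Delta^\mu=V^\mu-rT^\mu$. Since $h\cdot\theta\ge-r|h|$,

$$\langle|\Delta|^2\rangle^{1/2}\le\rho r+O(\eta)+o_{\mathbb P}(1).$$

Inequality (15) holds for empirical averages with error $o_{\mathbb P}(1)$, uniformly over $\mathcal B$. Indeed, its derivation uses the law of large numbers only for the three fixed functions $\mathcal E(V_*)$, $\Delta_*\cdot T$ and $|\Delta_*|^2$. The left side of (15) is at most $\eta+o_{\mathbb P}(1)$, and the last term is at least $-O(\eta)-o_{\mathbb P}(1)$. Therefore

$$(r-r_*)^2+\big|rr_*-\alpha\langle\Delta_*\cdot\Delta\rangle\big|=O(\eta)+o_{\mathbb P}(1).$$

Expanding the square gives $\langle|\Delta-\Delta_*|^2\rangle=O(\sqrt\eta)+o_{\mathbb P}(1)$. The empirical law of $V_*(T^\mu)$ converges to the law of $V_*$. For small $\eta$, this contradicts the last condition defining $\mathcal B$.

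Thus $\mathbb P(\phi\le\eta\sqrt N)\to0$, and so $\mathbb P(\Phi=0)\to0$. The optimal pair $(\theta,G\theta)$ therefore lies outside $\mathcal B$ with probability tending to one. By (16) and the choice of $C_1$, it can violate only the last condition. This proves (b).

*Critical behavior.* At the minimizer we have $J<c\alpha$ and $\|W\|=\rho$. By (13) and (8),

$$0<r_*\le2c\alpha\,\mathbb Eg(Y),\qquad\mathbb Eg(Y)\le d:=\kappa_*(\rho-\kappa_*)/x_* .$$

As $\mathbb Eg(Y)>0$, inequality (8) also gives $\mathbb E\,\Lambda\cdot W>\kappa_*^2$. Hence $\|Y-Y_*\|^2=\|W-\Lambda\|^2\le\rho^2-\kappa_*^2$, which is the first claim of (c).

Let $\alpha\uparrow\alpha_{\rm soft}$ and put $b_0=1+c\,\alpha_{\rm soft}\,\mathbb Eg(Y_*)^2$. Then $d\to0$, $r_*=O(d)$, and $g(Y)\to g(Y_*)$ in $L^2$. So (13) gives

$$J_*-c\alpha\ge b_0r_*^2-2c\alpha r_*d+o(d^2).$$

For an upper bound take $r=c\alpha d/b_0$ and $W=\Lambda+\delta e_0$, where $\delta>0$ solves $\kappa_*^2+2x_*\delta+\delta^2=\rho^2$. This pair is feasible, and $\mathbb Eg(T+W)=\delta\sim d$. Hence

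$$J_*-c\alpha\le-(c\alpha d)^2/b_0+o(d^2).$$

Together the two bounds give $(r_*-c\alpha d/b_0)^2=o(d^2)$. Since $\alpha d\sim(1-\alpha/\alpha_{\rm soft})/(2x_*)$, we obtain

$$\sqrt q=r_*\sim\frac{c\,(1-\alpha/\alpha_{\rm soft})}{2x_*b_0}.$$

Finally, the zeroth coordinate of the inclusion in (14) reads $r_*W_0=ck\,(1-r_*g(Y))_+$. Taking expectations and using $\mathbb EW_0\to x_*$ gives $ck/r_*\to x_*$. This proves (7). ∎
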